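\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Optimal designs for individual coefficients in polynomial regression with no intercept:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{dms2019} described the optimal designs for estimating a single coefficient of a polynomial through the origin on the interval $[-1,1]$. Their proof treats three cases by separate systems of equations. In this note all cases are derived from one interpolation formula, which also yields every optimal design. The argument reveals that one assertion of their theorem is false, for the first time for the cubic coefficient in degree nine. We prove the remaining assertions as stated, determine exactly when the faulty one holds, and give the correct designs when it does not.
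\end{abstract}

\section{Introduction}\label{sec1}

Suppose that observations are taken at points $x_1,\ldots,x_N\in[-1,1]$ according to the model
\begin{equation}\label{model}
Y_i=\theta_1x_i+\theta_2x_i^2+\cdots+\theta_nx_i^n+\varepsilon_i,\qquad i=1,\ldots,N,
\end{equation}
with independent centered errors of equal variance. We look for approximate designs under which one prescribed coefficient $\theta_p$ is estimated as precisely as possible. This is a $c$-optimal design problem [see \cite{elfving1952} or \cite{pukelsheim2006}]. For the model with an intercept it was solved by \cite{studden1968} with the theory of Chebyshev systems. That theory does not apply directly to \eqref{model}, where all regression functions vanish at the origin.

Model \eqref{model} is the subject of Theorem 3.1 in \cite{dms2019}, which we quote from the arXiv version. The proof given there, the only one known to us, has three parts. Two rest on the sign pattern of the inverse of a generalized Vandermonde matrix. The third, for odd $n$ and $p$, deletes one Chebyshev point and examines the resulting asymmetric Lagrange polynomials by Vieta's formulas. Extrapolation and slope estimation have also been treated with Lagrange polynomials [see \cite{dms2020,dms2021}].

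In this note no point is deleted in advance. On the full symmetric set of extremal points the signs of the Lagrange coefficients are evident, and one formula gives an optimal design for every $n$ and $p$. For odd $n$ and $p$ the same formula shows that the optimal designs form a segment, whose endpoints are the two designs with $n$ support points. It also shows that \emph{the theorem of \cite{dms2019} needs a correction}. For odd $n$ and odd $p>1$ they assert that these two designs omit a Chebyshev point next to the origin, but the sign condition at the end of their proof is left unverified, and it can fail. In that case the omitted point is $-1$ or $1$.

The extremal polynomials and the formula for the weights are taken from \cite{dms2019}, although none of their results is assumed. Reading off signs from interpolation at symmetric nodes is the classical approach to V.~A.~Markov's bounds for coefficients [see \cite{rivlin1990}, and \cite{ps1993} for its use in design theory]. A segment of optimal designs arises in a similar way in a discrimination problem in \cite{dms2012}.

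Section \ref{sec2} contains the notation and a convenient form of Elfving's theorem. In Section \ref{sec3} we state and prove the corrected theorem and give two examples, the second of which refutes the original statement.

\section{$c$-optimal designs}\label{sec2}

A design $\xi$ is a probability measure on $[-1,1]$ with finite support. Its information matrix is $M(\xi)=\int ff^\top d\xi$, where $f(x)=(x,\ldots,x^n)^\top$. For $c\in\R^n$ the design is called admissible if $c=M(\xi)v$ for some $v\in\R^n$. We then put
$$
\Phi_c(\xi)=c^\top M^-(\xi)c=v^\top M(\xi)v,
$$
and otherwise $\Phi_c(\xi)=\infty$. A $c$-optimal design minimizes $\Phi_c$. The coefficient $\theta_p$ corresponds to the $p$th unit vector $c=e_p$, $1\le p\le n$.

Let $\PP_n$ be the span of $x,\ldots,x^n$, and write $[q]_p$ for the coefficient of $x^p$ in a polynomial $q$. Fix $P\in\PP_n$ with $|P|\le1$ on $[-1,1]$, and let $Z=\{t\in[-1,1]:|P(t)|=1\}$ be its set of extremal points. This set is finite and does not contain $0$. We call a vector $\lambda=(\lambda_t)_{t\in Z}$ a \emph{representation} if $e_p=\sum_{t\in Z}\lambda_tf(t)$, that is, if
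\begin{equation}\label{rep}
[q]_p=\sum_{t\in Z}\lambda_t\,q(t)\qquad\text{for all }q\in\PP_n .
\end{equation}
It is called \emph{aligned} if $\lambda_tP(t)\ge0$ for all $t\in Z$. In this case the choice $q=P$ shows that $h:=[P]_p=\sum_{t\in Z}|\lambda_t|>0$. The following result is a version of the theorem of \cite{elfving1952}. We include its proof for completeness.

\begin{theorem}\label{elfving}
Suppose that an aligned representation exists. Then the $e_p$-optimal designs are precisely the designs with masses $|\lambda_t|/h$ at the points $t\in Z$, where $\lambda$ is an aligned representation. The minimum of $\Phi_{e_p}$ is $h^2$.
\end{theorem}

\noindent{\bf Proof.} Let $e_p=M(\xi)v$ and $g=v^\top f$. Then $[q]_p=\int qg\,d\xi$ for all $q\in\PP_n$, and $\Phi_{e_p}(\xi)=\int g^2d\xi$. In particular $\int Pg\,d\xi=h$, so that
$$
\Phi_{e_p}(\xi)-h^2=\int(g-hP)^2\,d\xi+h^2\int(1-P^2)\,d\xi\ \ge\ 0 .
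$$
If equality holds, then $\xi$ is concentrated on $Z$ and $g=hP$ on its support. Hence $\lambda_t=hP(t)\xi(\{t\})$ is an aligned representation. Conversely, let $\lambda$ be aligned and $\xi(\{t\})=|\lambda_t|/h$. The vector $v$ defined by $v^\top f=hP$ satisfies $M(\xi)v=\sum_t\lambda_tf(t)=e_p$, and equality holds. \hfill$\Box$

\section{Optimal designs for individual coefficients in models with no intercept}\label{sec3}

Let $T_s(x)=\cos(s\arccos x)$ be the Chebyshev polynomial of degree $s$, and put
$$
E_{2k}(x)=T_k\Big(\big(1+\cos\tfrac{\pi}{2k}\big)x^2-\cos\tfrac{\pi}{2k}\Big).
$$
We choose the polynomial $P$, up to a sign fixed below, and an integer $r$ as follows:
$$
\begin{array}{llll}
\text{(a)} & p\text{ even},\ n\in\{2k,2k+1\}: & P=\pm E_{2k}, & r=k;\\[2pt]
\text{(b)} & p\text{ odd},\ n=2k: & P=\pm T_{2k-1}, & r=k;\\[2pt]
\text{(c)} & p\text{ odd},\ n=2k+1: & P=\pm T_{2k+1}, & r=k+1.
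\end{array}
$$
In each case $P\in\PP_n$ has the parity of $p$ and satisfies $|P|\le1$ on $[-1,1]$. Moreover,
$$
Z=\{\pm\tau_1,\ldots,\pm\tau_r\},\qquad 0<\tau_1<\cdots<\tau_r=1,
$$
and the values $P(\tau_j)$ alternate in sign. In (b) and (c) this is clear, with $\tau_j=\cos\frac{(r-j)\pi}{2r-1}$. In (a), as $x$ runs from $0$ to $1$, the argument of $T_k$ increases from the smallest zero $-\cos\frac{\pi}{2k}$ of $T_k$ to $1$. It therefore meets exactly the extremal points $\cos\frac{(k-j)\pi}{k}$, $j=1,\ldots,k$, of $T_k$.

Write $p=2l+d$ with $d\in\{1,2\}$, so that $0\le l\le r-1$, and fix the sign of $P$ by $P(\tau_j)=(-1)^{l+j-1}$. Put $u_j=1/\tau_j$, so that $u_1>\cdots>u_r=1$. We denote by $S_l(j)$, $S_l(i,j),\ldots$ the $l$th elementary symmetric function of the numbers $u_1^2,\ldots,u_r^2$ \emph{with the listed indices left out}. As usual $S_0=1$, $S_{-1}=0$, and $S_l=0$ if fewer than $l$ numbers remain. Finally, the Lagrange polynomials without intercept for distinct nonzero nodes $t_1^*,\ldots,t_m^*$ are
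$$
\bar L_i(x)=\frac{x}{t_i^*}\prod_{j\ne i}\frac{x-t_j^*}{t_i^*-t_j^*}\ \in\PP_m,\qquad i=1,\ldots,m .
$$

\begin{theorem}\label{main}
In model \eqref{model} let $1\le p\le n$.
\begin{itemize}
\item[(a)] For even $p$ and $n\in\{2k,2k+1\}$ the $e_p$-optimal design is unique, and its support consists of the $2k$ extremal points of $E_{2k}$.
\item[(b)] For odd $p$ and $n=2k$ the $e_p$-optimal design is unique, and its support consists of the $2k$ extremal points of $T_{2k-1}$.
\item[(c)] For $p=2l+1$ and $n=2k+1$ exactly two $e_p$-optimal designs have $2k+1$ support points, and the $e_p$-optimal designs are their convex combinations. With $Z$ the set of extremal points of $T_{2k+1}$, the two supports are $Z\setminus\{-\tau_1\}$ and $Z\setminus\{\tau_1\}$ if $p>1$ and
\begin{equation}\label{crit}
S_l(1,r)<u_1\,S_{l-1}(1,r).
\end{equation}
Otherwise, and in particular for $p=1$, they are $Z\setminus\{-1\}$ and $Z\setminus\{1\}$.
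\end{itemize}
If $t_1^*,\ldots,t_m^*$ is any of these supports, where $m=2k$ in (a) and (b) and $m=2k+1$ in (c), then the weights are
\begin{equation}\label{weights}
\omega_i=\frac{|a_{i,p}|}{\sum_{j=1}^m|a_{j,p}|},\qquad a_{i,p}=[\bar L_i]_p,\qquad i=1,\ldots,m .
\end{equation}
\end{theorem}

Theorem 3.1 of \cite{dms2019} claims the supports $Z\setminus\{-\tau_1\}$ and $Z\setminus\{\tau_1\}$ in (c) for every odd $p>1$. This claim is therefore true if and only if \eqref{crit} holds. All other assertions of that theorem are contained in Theorem \ref{main}.

\medskip
\noindent{\bf Proof.} Suppose that a representation $\lambda$ vanishes outside $m\le n$ points $t_1^*,\ldots,t_m^*$ of $Z$. Then the choice $q=\bar L_i$ in \eqref{rep} gives $\lambda_{t_i^*}=a_{i,p}$. By Theorem \ref{elfving} this yields \eqref{weights}, and also the uniqueness in (a) and (b), where $|Z|\le n$. It remains to find the aligned representations.

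Let $R_j(x)=\prod_{i\ne j}(1-u_i^2x^2)$. Every $q\in\PP_{2r}$ satisfies
\begin{equation}\label{interp}
q(x)=\sum_{j=1}^r\ \sum_{t=\pm\tau_j}q(t)\,\frac{x(x+t)R_j(x)}{2t^2R_j(\tau_j)},
\end{equation}
since both sides have degree at most $2r$ and agree at the $2r+1$ points of $Z\cup\{0\}$. The polynomial $R_j$ is even and $[R_j]_{2l}=(-1)^lS_l(j)$. Comparing the coefficients of $x^p$, we obtain
\begin{equation}\label{alpha}
[q]_p=\sum_{t\in Z}\alpha_t\,q(t),\qquad
\alpha_t=\frac{(-1)^lS_l(j)}{2t^dR_j(\tau_j)}\quad(t=\pm\tau_j).
\end{equation}
Here $S_l(j)>0$, and exactly $j-1$ factors of $R_j(\tau_j)$ are negative. Thus $\alpha_{\tau_j}$ has the sign of $P(\tau_j)$. As $\alpha_t$ and $P(t)$ have the same parity in $t$, it follows that
$$
\alpha_tP(t)>0\qquad\text{for all }t\in Z .
$$
We have $n\le2r$, except in case (a) with $n=2k+1$. There $\alpha_{-t}=\alpha_t$, so \eqref{alpha} also holds for $q(x)=x^{2k+1}$, both sides being zero. Hence $\alpha$ is an aligned representation in all three cases, and none of its entries vanishes. This proves (a) and (b).

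\medskip
In case (c) we have $n=2r-1$. The $n\times(n+1)$ matrix $(f(t))_{t\in Z}$ has rank $n$ by Vandermonde's determinant, so the representations form a line through $\alpha$. To find its direction, compare the coefficients of $x^{2r}$ in \eqref{interp} and cancel the common factor $(-1)^{r-1}u_1^2\cdots u_r^2/2$. This gives
$$
\sum_{j=1}^r\ \sum_{t=\pm\tau_j}\frac{q(t)}{R_j(\tau_j)}=0\qquad\text{for all }q\in\PP_n .
$$
Adding $(-1)^ls/(2R_j(\tau_j))$ to $\alpha_{\pm\tau_j}$, we see that the representations are
\begin{equation}\label{line}
\lambda_{\pm\tau_j}=\alpha_{\pm\tau_j}\Big(1\pm\frac{s}{\gamma_j}\Big),\quad s\in\R,\qquad\text{where }\gamma_j=u_jS_l(j)>0 .
\end{equation}
Such a representation is aligned if and only if $|s|\le\gamma:=\min_j\gamma_j$. By Theorem \ref{elfving} the optimal designs therefore form a segment. Those with $|s|<\gamma$ have support $Z$, and the design with $s=\pm\gamma$ omits exactly the points $\mp\tau_j$ for which $\gamma_j=\gamma$. For $p=1$ we have $\gamma_j=u_j$, which is minimal only at $j=r$, and (c) follows.

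\medskip
It remains to locate the minimum of the $\gamma_j$ when $1\le l\le r-1$. This is the step which leads to the correction. For $i\ne j$ we have $S_{l-1}(i,j)>0$ and $S_l(i)=S_l(i,j)+u_j^2S_{l-1}(i,j)$. Hence
\begin{equation}\label{diff}
\gamma_i-\gamma_j=(u_i-u_j)\,S_{l-1}(i,j)\,(\rho_{ij}-u_iu_j),\qquad
\rho_{ij}=\frac{S_l(i,j)}{S_{l-1}(i,j)} .
\end{equation}
In particular, \eqref{crit} says that $\gamma_1<\gamma_r$. So it suffices to show that no index $1<j<r$ is a minimizer and that $\gamma_1\ne\gamma_r$.

If $1<j<r$ were a minimizer, then \eqref{diff} would give $\rho_{1j}\ge u_1u_j>u_j\ge\rho_{jr}$. Let $A=S_l(1,j,r)$, $B=S_{l-1}(1,j,r)$ and $C=S_{l-2}(1,j,r)$. Three consecutive elementary symmetric functions of positive numbers satisfy $B^2\ge AC$, by Newton's inequality [see \cite{hlp1952}, Section 2.22]. This yields the contradiction
$$
\rho_{jr}-\rho_{1j}=\frac{A+u_1^2B}{B+u_1^2C}-\frac{A+B}{B+C}
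=\frac{(u_1^2-1)(B^2-AC)}{(B+u_1^2C)(B+C)}\ \ge\ 0 .
$$

Finally, suppose that $\gamma_1=\gamma_r$. For $t=\pm\tau_j$ we have
$$
R_j(x)=\frac{(1-x^2)\,T_n'(x)}{T_n'(0)}\cdot\frac1{1-x^2/t^2}.
$$
Expanding in powers of $x$ shows that $S_l(j)=H(t)$, where $H$ is a polynomial in $t^{-2}$ whose coefficients are rational and independent of $j$. In particular $H>0$ on $Z$. Now $\tau_1$ solves the two equations
$$
T_n'(t)=0,\qquad H(t)=tH(1),
$$
and hence so does each of its algebraic conjugates $t$. The first equation gives $t\in Z\cap(-1,1)$, and then the second gives $t>0$. Thus all conjugates of the algebraic integer $2\tau_1-1=2\cos\frac{k\pi}{n}-1$ lie in $(-1,1)$. Their product is an integer, so it is zero. This forces $\tau_1=\frac12$, that is, $n=p=3$. But then $\gamma_1=2$ and $\gamma_r=4$, a contradiction. \hfill$\Box$

\bigskip
\begin{example}\label{ex1}
For $n=p=3$ we have $h=4$, $\gamma_1=2$ and $\gamma_2=4$. By \eqref{alpha} and \eqref{line} the $e_3$-optimal designs are
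$$
\begin{pmatrix}
-1&-\frac12&\frac12&1\\[3pt]
\frac{4-s}{24}&\frac{2-s}{6}&\frac{2+s}{6}&\frac{4+s}{24}
\end{pmatrix},\qquad |s|\le2 .
$$
The values $s=\pm2$ give the two designs in Example 3.1(c) of \cite{dms2019}. More generally, \eqref{crit} holds whenever $p=n>1$, because its left side is then zero. For $(n,p)=(5,3)$, $(7,3)$ and $(7,5)$ it reads, after rounding, $1.53<3.24$, $3.80<4.49$ and $3.17<17.10$. The original statement is therefore correct for $n\le8$.
\end{example}

\begin{example}\label{ex2}
Let $n=9$ and $p=3$, so that $r=5$ and $l=1$. Here $u_2=2$ and $u_3,u_4>1$, while $\tau_1=\sin\frac{\pi}{18}>\frac13\sin\frac{\pi}{6}=\frac16$. Consequently
$$
S_1(1,5)=u_2^2+u_3^2+u_4^2>6>u_1,
$$
and \eqref{crit} fails. The two optimal designs with nine support points are, after rounding,
{\footnotesize
$$
\begin{pmatrix}
-0.9397&-0.7660&-0.5&-0.1736&0.1736&0.5&0.7660&0.9397&1\\
0.0024&0.0137&0.0630&0.0273&0.4539&0.2111&0.1104&0.0812&0.0370
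\end{pmatrix}
$$
}%
and its mirror image, with $\Phi_{e_3}=[T_9]_3^2=14400$. The supports stated in \cite{dms2019} correspond to $s=\pm\gamma_1\approx\pm45.13$ in \eqref{line}. These values lie outside the permitted range $|s|\le\gamma_5=40$, so no design on either support is optimal.

The same failure occurs for every fixed $p=2l+1>1$ in all odd degrees $n\ge lp^2\pi^2/4$. Indeed, any set of $l-1$ indices from $\{2,\ldots,r-1\}$ misses one of $2,\ldots,l+1$, which gives
$$
l\,S_l(1,r)\ge u_{l+1}^2\,S_{l-1}(1,r).
$$
Since $u_{l+1}=1/\sin\frac{p\pi}{2n}>\frac{2n}{p\pi}$ and $u_1=1/\sin\frac{\pi}{2n}\le n$, we obtain $u_{l+1}^2>l\,n\ge l\,u_1$. Hence \eqref{crit} is violated.
\end{example}

\begin{small}
\setlength{\bibsep}{4pt}
\end{small}

\end{document}
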